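\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Regularity Thresholds for Score-Based Sampling\\ with Finitely Supported Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score-based samplers can be driven by coin flips, or other finitely supported increments, in place of Gaussian noise. In a recent hyperfinite treatment, the generated law does not depend on this choice, provided that the learned score has infinitesimal $L^2$ error and is $S$-continuous. In this paper, we determine how far the continuity hypothesis can be relaxed.\\
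Consider $N$ steps in $\R^d$ and bounded score errors with vanishing $L^2$ loss and Lipschitz constant $L_N$. Every standardized increment law with a finite fourth moment gives the correct limit when $L_N=O(N^{1/2})$. For lattice laws, including the kurtosis-matched three-point law, this condition is necessary. Among fixed laws with $m$ atoms, the best exponent is $(m-1)/(m-1+d)$. Atoms that depend on $N$ can do better: if $m-1=qd+r$ with $0\le r<d$, the optimal exponent is exactly $1-2^{-q}(1-\frac r{2d})$, which is $1-2^{1-m}$ on the line. Above each threshold, errors of vanishing loss can impose any bounded Lipschitz change of drift along a subsequence of step sizes.\\
The proofs combine an occupation estimate below the length of one step, a resonant counterexample, and a parabolic variant of Dirichlet's approximation theorem.
\end{abstract}

\section{Introduction}

Replacing Brownian increments by finitely supported random variables is a classical device. It underlies the simplified weak schemes of numerical analysis \cite{KP} and the hyperfinite constructions of Anderson \cite{And76} and Keisler \cite{Kei}. For a fixed regular drift, only the first two moments of the increment survive in the limit, and higher moments affect only the rate of convergence.

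Score-based generative modeling \cite{Song} asks more of a discretization. The reverse-time diffusion \cite{And82} contains the score of the forward process. The score must be learned, and training controls its error only in $L^2$ of the forward marginals. With Gaussian increments this suffices: arguments based on Girsanov's theorem need no continuity of the learned score \cite{Chen,Benton}. With finitely supported increments, a change of drift moves the support of each transition, and those arguments no longer apply.

Existing guarantees for such increments therefore assume regularity. Choi and Fan \cite{CF} study Rademacher and other substitutes for Gaussian noise under a fixed Lipschitz bound, and report comparable sample quality in experiments. Krishnan \cite{Kri} develops score-based modeling in Nonstandard Analysis. The generative convergence theorem there \cite[Theorem 4.3]{Kri} constrains the internal increments only through their moments, and requires an $S$-continuous learned score, that is, one with no appreciable oscillation on any infinitesimal scale. The same paper singles out the law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$ for its Gaussian kurtosis, and proposes the design of better increments as a research direction.

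Several negative results are known for other reasons. Li, Wei, Chi and Chen \cite{LWCC} observe that a small score error can round the output of the probability flow sampler to a fine lattice. This destroys convergence in total variation, although not weak convergence. Zhou \cite{Zhou} shows that small errors placed in the tails can destroy Wasserstein convergence of Euler discretizations. Cao, Chen, Sridharan and Wu \cite{CCSW} show that Langevin dynamics is not robust to $L^p$ score errors in high dimension.

The present work asks how rough a learned score may be when the noise has $m$ atoms, and where the atoms should be placed. We obtain matching upper and lower bounds for every $m$ and every dimension. To our knowledge, no such threshold was previously known, even for coin flips on the line.

\subsection{Summary of results}

Let $\delta=1/N$, $h=\sqrt\delta$ and $t_k=k\delta$. We study the sampler
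\begin{equation}\label{eq:sampler}
Y_{k+1}=Y_k+\delta\big(\beta(t_k,Y_k)+g_k(Y_k)\big)+h\xi_k,\qquad 0\le k<N,
\end{equation}
where $\beta$ is the exact reverse drift, $g_k$ is the score error, and the $\xi_k$ are independent with mean zero and identity covariance. The noise \emph{tolerates} $L_N$ if the output converges weakly to the target for all uniformly bounded, $L_N$-Lipschitz errors whose loss tends to zero. Precise definitions are in Section~\ref{sec:setting}. Our results are as follows.

\begin{enumerate}
\item \textbf{Convergence Without Resonance:} At a spatial frequency $\omega$, we compare the damping produced by one noise step with the phase shift, of order $\delta|\omega|$, produced by one drift step. If damping dominates outside a bounded number of octaves below $L_N$, the noise tolerates $L_N$ (Theorem~\ref{thm:conv}). In particular, $L_N=O(N^{1/2})$ is always tolerated.

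\item \textbf{Failure at Resonance:} One weakly damped frequency well below $L_N$ and $N$ allows errors of vanishing loss to replace $\beta$ by any Lipschitz drift at bounded distance from it (Theorem~\ref{thm:steer}). For lattice noise, the threshold is therefore exactly $N^{1/2}$ (Corollary~\ref{cor:lattice}).

\item \textbf{Fixed Laws:} The threshold of a fixed law is governed by the Diophantine properties of its atoms. The largest exponent available with $m$ atoms is
\[
\gamma_0=\frac{m-1}{m-1+d}
\]
(Theorem~\ref{thm:fixed} and Corollary~\ref{cor:fixed}).

\item \textbf{The Optimal Threshold:} Our main result allows the law to depend on $N$, as an internal law may. Write $m-1=qd+r$ with $0\le r<d$, and put
\begin{equation}\label{eq:gamma}
\gamma_*=1-2^{-q}\Big(1-\frac r{2d}\Big).
\end{equation}
Some $m$-point noise tolerates $L_N$ if and only if $L_N=O(N^{\gamma_*})$ (Theorem~\ref{thm:main}). On the line, an optimal law is uniform on the first $m$ terms of
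\[
0,\quad 1,\quad N^{-1/4},\quad N^{-3/8},\quad N^{-7/16},\quad\dots,
\]
normalized to mean zero and variance one.
\end{enumerate}

For $d=1$ the exponents are:
\[
\begin{array}{l|cccc|c}
\text{number of atoms}&2&3&4&5&m\\ \hline
\text{fixed lattice law}&1/2&1/2&1/2&1/2&1/2\\
\text{best fixed law}&1/2&2/3&3/4&4/5&1-1/m\\
\text{best law depending on }N&1/2&3/4&7/8&15/16&1-2^{1-m}
\end{array}
\]

\subsection{Broader outlook}

\textbf{Moments and Arithmetic.} Moment matching concerns the characteristic function of the noise near the origin. Robustness to score error concerns the distant frequencies at which its modulus returns close to one. A lattice law has the smallest possible threshold, however many Gaussian moments it matches.\\
\textbf{The Role of Infinitesimal Structure.} On the line, the optimal laws converge to a two-point law as $N\to\infty$. Their entire advantage comes from atoms whose mutual distances are infinitesimal in the hyperfinite model. Robustness is thus a property of the internal law that its standard part does not determine.

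Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:conv} proves the occupation estimate and the convergence theorem, and Section~\ref{sec:steer} constructs resonant errors. Section~\ref{sec:atoms} computes the thresholds, and Section~\ref{sec:end} concludes. Classical facts are collected in Appendix~\ref{app}.

\section{Reverse walks with a learned score}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, the operator norm, or Lebesgue measure, and $\|\cdot\|$ for the Euclidean distance to the integer lattice. Positive constants $c,C$ may change from line to line and never depend on $N$. A drift $b:[0,1]\times\R^d\to\R^d$ is \emph{regular} if it is continuous, and Lipschitz in $x$ uniformly in $t$.

\begin{assumption}[Reverse Diffusion]\label{ass}
The drift $\beta$ is regular. The solution of $d\bar Y_t=\beta(t,\bar Y_t)\,dt+dW_t$ has marginal densities $\rho_t(x)$ that are positive and jointly continuous on $[0,1]\times\R^d$, with $\rho_0\in L^2(\R^d)$.
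\end{assumption}

This assumption is in force throughout, and $\rho_1$ is the target. It holds for an Ornstein--Uhlenbeck forward process with nondegenerate Gaussian data, or with compactly supported data and early stopping. A constant nondegenerate diffusion matrix reduces to the identity by a linear change of variables.

\begin{definition}[Noise Scheme]
A \emph{noise scheme} is a sequence $(\mu_N)$ of laws on $\R^d$ with mean zero, identity covariance, and uniformly bounded fourth moments. It is \emph{fixed} if $\mu_N$ does not depend on $N$, and \emph{$m$-point} if each $\mu_N$ is supported on at most $m$ points. Necessarily $m\ge d+1$. In \eqref{eq:sampler}, $Y_0\sim\rho_0$ and $\xi_k\sim\mu_N$ are independent.
\end{definition}

\begin{definition}[Tolerance and Steerability]\label{def:tol}
Let $L_N\ge1$. A sequence of errors $(g^N_k)_{k<N}$ is \emph{$L_N$-admissible} if $\sup_{N,k,x}|g_k^N(x)|<\infty$, each $g_k^N$ is $L_N$-Lipschitz, and
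\begin{equation}\label{eq:loss}
\varepsilon_N^2:=\delta\sum_{k<N}\int|g_k^N(x)|^2\rho_{t_k}(x)\,dx\longrightarrow0 .
\end{equation}
The scheme \emph{tolerates} $L_N$ if $Y_N$ converges in law to $\rho_1$ for every such sequence.

The scheme is \emph{steerable at} $L_N$ if there is an infinite set $\mathcal S\subset\mathbb N$ with the following property. For every regular $b$ with $b-\beta$ bounded, some $L_N$-admissible sequence makes the linearly interpolated sampler converge in law, along $\mathcal S$, to the diffusion with drift $b$ and initial law $\rho_0$.
\end{definition}

Steerability excludes tolerance. Indeed, $b(t,x)=\beta(t,x-tv)+v$ translates the output by an arbitrary vector $v$.

\begin{remark}[Hyperfinite Reading]
Evaluate the natural extensions of these sequences at an infinite $N$. An admissible error is then limited and has infinitesimal loss, but need not be $S$-continuous. Convergence says that $\operatorname{st}(Y_N)$ has Loeb law $\rho_1$ for every infinite $N$. The condition $L_N=O(N^\gamma)$ says that $L_N\delta^\gamma$ is always limited. The quantity \eqref{eq:loss} is the usual excess score-matching loss, taken under the diffusion marginals; \cite{Kri} uses grid marginals. Our counterexamples work for either choice (Remark~\ref{rem:steer}).
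\end{remark}

\begin{definition}[Damping Ratio]
Let $\phi_N(\theta)=\int e^{2\pi i\theta\cdot x}\mu_N(dx)$ and, for $\omega\ne0$,
\[
D_N(\omega)=\frac{1-|\phi_N(h\omega)|}{\delta|\omega|}.
\]
The octave $O_j=\{2^j<|\omega|\le2^{j+1}\}$, $j\ge0$, is \emph{$M$-resonant} if $D_N(\omega)<M$ for some $\omega\in O_j$. We write $\nu_N(M,L)$ for the number of $M$-resonant octaves with $2^j<L$.
\end{definition}

\begin{lemma}[Low Frequencies]\label{lem:low}
For every noise scheme, $D_N(\omega)\ge|\omega|$ when $0<|\omega|\le c\sqrt N$. Consequently, if $L_N=O(\sqrt N)$, then $\sup_N\nu_N(M,L_N)<\infty$ for every $M$.
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent with law $\mu_N$. Then
\begin{equation}\label{eq:sym}
1-|\phi_N(\theta)|\ge\tfrac12\big(1-|\phi_N(\theta)|^2\big)=\tfrac12\E\big[1-\cos\big(2\pi\theta\cdot(\xi-\xi')\big)\big].
\end{equation}
The right side is at least $2\pi^2|\theta|^2-C|\theta|^4$, which proves the first claim. Hence $D_N(\omega)<M$ forces $|\omega|<M$ or $|\omega|>c\sqrt N$, which proves the second.
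\end{proof}

\section{Occupation estimates and generative convergence}\label{sec:conv}

The loss controls the error under the exact marginals, whereas the sampler evaluates it along its own path. We must therefore bound the time that the sampler spends in sets of small volume. These sets may have structure on the scale $1/L_N$, far below the step length $h$.

\subsection{Fourier energy of a probability measure}

An \emph{$\Omega$-cube} is a set $\Omega^{-1}(n+[0,1)^d)$ with $n\in\Z^d$. For a probability measure $p$, put
\[
\hat p(\omega)=\int e^{2\pi i\omega\cdot x}p(dx),\qquad
\mathcal E_\Omega(p)=\Omega^d\sum_{\Omega\text{-cubes }Q}p(Q)^2 .
\]

\begin{lemma}[Majorant Inequalities]\label{lem:maj}
Let $X,Z,U$ be jointly distributed, with $X\sim p$, $|Z-X|\le1/\Omega$, and $U$ a real scalar or vector with $|U|\le1$. Then, with constants depending only on $d$,
\[
\int_{|\omega|\le2\Omega}\big|\E[Ue^{2\pi i\omega\cdot Z}]\big|^2d\omega
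\le C\,\mathcal E_\Omega(p)\le C'\int_{|\omega|\le\Omega}|\hat p(\omega)|^2d\omega .
\]
\end{lemma}

\begin{proof}
Let $(X',Z',U')$ be an independent copy of $(X,Z,U)$.

\textbf{1. First Inequality.} Majorize the indicator of $\{|\omega|\le2\Omega\}$ by $e^{4\pi}e^{-\pi|\omega|^2/\Omega^2}$ and integrate. Since $|X-X'|^2\le2|Z-Z'|^2+8\Omega^{-2}$, the left side is at most
\[
e^{4\pi}\Omega^d\,\E\big[U\cdot U'\,e^{-\pi\Omega^2|Z-Z'|^2}\big]
\le C\Omega^d\sum_{Q,Q'}p(Q)p(Q')\,e^{-\pi\Omega^2\operatorname{dist}(Q,Q')^2/2}.
\]
Now use $2p(Q)p(Q')\le p(Q)^2+p(Q')^2$ and sum the Gaussian factor.

\textbf{2. Second Inequality.} Put $a=\Omega/(2\sqrt d)$ and $w(\omega)=\prod_i(1-|\omega_i|/a)_+$, so that $w\le\one_{\{|\omega|\le\Omega\}}$. The Fourier transform of $w$ is $a^d\prod_i\big(\sin(\pi ax_i)/(\pi ax_i)\big)^2$. It is nonnegative, and at least $c\Omega^d$ when $\max_i|x_i|\le1/\Omega$. Therefore
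\[
\int w|\hat p|^2\ge c\Omega^d\,\Prob(X,X'\text{ lie in the same $\Omega$-cube})=c\,\mathcal E_\Omega(p).\qedhere
\]
\end{proof}

\subsection{Occupation below the step length}

Let $k_R=\min\{k:|Y_k|>R\}\wedge N$.

\begin{theorem}[Occupation Estimate]\label{thm:occ}
Let $K,R\ge1$. There are $M=M(d,\beta,K,R)$ and $C_0=C_0(d,\rho_0)$ such that the following holds for every $N$, every $L\ge1$, and all Borel errors bounded by $K$. If $\Omega=2^{\lceil\log_2L\rceil}$ and each $\Gamma_k$ is a union of $\Omega$-cubes, then
\[
\E\Big[\delta\sum_{k<k_R}\one_{\Gamma_k}(Y_k)\Big]\le C_0^{\,1+\nu_N(M,L)}\Big(\delta\sum_{k<N}|\Gamma_k|\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
\textbf{1. Truncation.} Define $X_0=Y_0$ and
\[
X_{k+1}=X_k+\delta U_k+h\xi_k,\qquad U_k=\big(\beta(t_k,X_k)+g_k(X_k)\big)\one_{\{|X_k|\le R\}}.
\]
Then $X_k=Y_k$ for $k\le k_R$, and $|U_k|\le B$ for some $B=B(\beta,K,R)\ge1$. Let $p_k$ be the law of $X_k$ and set
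\[
S_j=\delta\sum_{k<N}\int_{|\omega|\le2^j}|\hat p_k(\omega)|^2d\omega<\infty .
\]
We have $S_0\le C$. Lemma~\ref{lem:maj} with $U=1$ and $Z=X$ gives, for every $j$,
\begin{equation}\label{eq:double}
S_{j+1}\le CS_j .
\end{equation}

\textbf{2. One Nonresonant Frequency.} Let $M\ge B$, and suppose that $|\omega|\ge1$ and $D_N(\omega)\ge M$. Then $a:=M\delta|\omega|$ satisfies $|\phi_N(h\omega)|\le1-a$, so $0<a\le1$. With $\upsilon$ independent and uniform on $[0,1]$, we have the exact identity
\[
\hat p_{k+1}(\omega)=\phi_N(h\omega)\big(\hat p_k(\omega)+2\pi i\delta\,\omega\cdot J_k(\omega)\big),\qquad
J_k(\omega)=\E\big[U_ke^{2\pi i\omega\cdot(X_k+\upsilon\delta U_k)}\big].
\]
Thus $|\hat p_{k+1}|\le(1-a)|\hat p_k|+a\cdot2\pi|J_k|/M$, and by convexity
\[
|\hat p_{k+1}|^2\le(1-a)|\hat p_k|^2+4\pi^2aM^{-2}|J_k|^2 .
\]
Sum over $k<N$ and multiply by $\delta/a=1/(M|\omega|)\le1$. This gives
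\begin{equation}\label{eq:onefreq}
\delta\sum_{k<N}|\hat p_k(\omega)|^2\le|\hat p_0(\omega)|^2+\frac{4\pi^2}{M^2}\,\delta\sum_{k<N}|J_k(\omega)|^2 .
\end{equation}

\textbf{3. A Run of Nonresonant Octaves.} Suppose that $i<j$ and none of $O_i,\dots,O_{j-1}$ is $M$-resonant. The bound $a\le1$ at $|\omega|=2^j$ gives $\delta B\le2^{-j}$. Lemma~\ref{lem:maj} therefore applies to $J_k/B$ with $\Omega=2^j$. Integrating \eqref{eq:onefreq} over these octaves and using Plancherel's theorem yields
\[
S_j-S_i\le\int\rho_0^2+C(B/M)^2S_j .
\]
Fix $M$ so that $C(B/M)^2\le\frac12$. Then
\begin{equation}\label{eq:run}
S_j\le2S_i+2\int\rho_0^2,
\end{equation}
regardless of the length of the run.

\textbf{4. Synthesis.} The octaves below $\Omega$ consist of $\nu=\nu_N(M,L)$ resonant ones and at most $\nu+1$ nonresonant runs. Apply \eqref{eq:double} to the former and \eqref{eq:run} to the latter. With Lemma~\ref{lem:maj}, this gives $\delta\sum_k\mathcal E_\Omega(p_k)\le C_0^{2(1+\nu)}$. Finally, by Cauchy--Schwarz over pairs $(k,Q)$,
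\[
\delta\sum_{k<N}p_k(\Gamma_k)\le\Big(\delta\sum_{k<N}|\Gamma_k|\Big)^{1/2}\Big(\delta\sum_{k<N}\mathcal E_\Omega(p_k)\Big)^{1/2}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:occ} is an estimate of Krylov type \cite{Kry}; see \cite{GK} for Gaussian Euler schemes. Comparing the symbol of the noise with $|\omega|$ is the basis of Fourier proofs for stable processes, such as Kurenok's \cite{Kur}. Lemma~\ref{lem:maj} is a form of Wiener's majorant principle \cite[Chapter 7]{Mon}. Here it lets us discard all frequencies above $\Omega$ and cross octaves in which the noise may provide no damping at all.

\subsection{Generative convergence}

\begin{theorem}[Convergence Without Resonance]\label{thm:conv}
If $\sup_N\nu_N(M,L_N)<\infty$ for every $M$, then the scheme tolerates $L_N$. In particular, every noise scheme tolerates every $L_N=O(\sqrt N)$.
\end{theorem}

\begin{proof}
Take an admissible sequence bounded by $K$. Fix $R\ge1$ and $\eta\in(0,1)$, and let $\Omega=2^{\lceil\log_2L_N\rceil}$. Let $\Gamma_k$ be the union of those $\Omega$-cubes that contain a point $x$ with $|x|\le R$ and $|g_k(x)|>\eta$.

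Within distance $\eta/(2\Omega)$ of such a point we have $|g_k|\ge\eta/2$. This neighborhood covers a fraction at least $c\eta^d$ of the cube. Since $\rho_t$ is bounded below on $\{|x|\le R+1\}$, it follows that
\[
\delta\sum_{k<N}|\Gamma_k|\le C_R\,\eta^{-d-2}\varepsilon_N^2 .
\]
By Theorem~\ref{thm:occ} and the hypothesis,
\[
\E\Big[\delta\sum_{k<k_R}|g_k(Y_k)|\Big]\le\eta+C_{R,K}\,\eta^{-1-d/2}\varepsilon_N .
\]
Let $N\to\infty$, then $\eta\to0$, and then $R\to\infty$. By Lemma~\ref{lem:stab}(i), $\delta\sum_{k<N}|g_k(Y_k)|\to0$ in probability. Lemma~\ref{lem:stab}(ii) gives convergence to $\rho_1$. The last assertion follows from Lemma~\ref{lem:low}.
\end{proof}

\section{Resonant score errors}\label{sec:steer}

When $D_N(\omega)$ is small, the noise advances the phase $\omega\cdot Y_k$ by an almost deterministic amount modulo one. We place the error on thin parallel sheets of constant phase, and let the sheets travel at a chosen velocity. The true drift carries the walker into a sheet, where the error matches its drift to the velocity of the sheet. From then on the noise mostly moves it from one sheet to another. The sheets have small volume, yet the walker spends almost all of its time in them.

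\begin{theorem}[Failure at Resonance]\label{thm:steer}
Suppose that along an infinite set $\mathcal S\subset\mathbb N$ there are frequencies $\omega_N$ with
\[
|\omega_N|\to\infty,\qquad |\omega_N|=o\big(\min\{L_N,N\}\big),\qquad D_N(\omega_N)\to0 .
\]
Then the scheme is steerable at $L_N$, with convergence along $\mathcal S$.
\end{theorem}

\begin{proof}
Let $b$ be regular with $K:=3+\sup|b-\beta|<\infty$. Write $\omega=\omega_N$, $u=\omega/|\omega|$ and $\lambda=\delta|\omega|$, so that $\lambda\to0$. All limits are along $\mathcal S$. Fix $\eta\in(0,1)$ until the last step.

\textbf{1. Cells and Velocities.} By Lemma~\ref{lem:stab}(i), choose $R\ge1$ such that $\Prob(k_R<N)\le\eta$ for all $N$ and all errors bounded by $K$. Partition $[0,1)$ into finitely many intervals $I$, and $[-R,R]^d$ into finitely many cubes $Q$, so that $b$ and $\beta$ oscillate by at most $\eta$ on each cell $I\times Q$.

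In each cell pick a point $(t^*,x^*)$ and put $V=b(t^*,x^*)\pm2\eta u$. Choose the sign so that $|u\cdot(\beta(t^*,x^*)-V)|\ge2\eta$. Throughout the cell,
\begin{equation}\label{eq:cell}
|V-b|\le3\eta,\qquad |V-\beta|\le K,\qquad |u\cdot(\beta-V)|\ge\eta,
\end{equation}
and $u\cdot(\beta-V)$ has constant sign.

\textbf{2. Cutoffs.} Let $\Gamma$ be compact. The $\Omega$-cubes meeting $\Gamma$ have total volume tending to $|\Gamma|$ as $\Omega\to\infty$. Theorem~\ref{thm:occ} with $L=\sqrt N$ and Lemma~\ref{lem:low} therefore give
\begin{equation}\label{eq:layer}
\limsup_N\E\Big[\delta\sum_{k<k_R}\one_\Gamma(Y_k)\Big]\le C_{R,K}|\Gamma|^{1/2}
\end{equation}
for every sequence of errors bounded by $K$. Take for $\Gamma$ a closed neighborhood of the boundaries of the cubes $Q$, so thin that the right side is at most $\eta$. Choose smooth $\psi_Q,\tilde\psi_Q:\R^d\to[0,1]$, supported in the interior of $Q$, with $\psi_Q=1$ on $Q\setminus\Gamma$ and $\tilde\psi_Q=1$ on the support of $\psi_Q$.

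Choose also a smooth $1$-periodic $\chi:\R\to[0,1]$ that equals $1$ near $0$ and satisfies $\int_0^1\chi\le\eta^2$. Since $\{\chi=1\}$ contains an interval, there is a smooth $1$-periodic $G$ with $G'=1$ wherever $\chi<1$. Thus
\begin{equation}\label{eq:G}
G'\,(1-\chi)=1-\chi .
\end{equation}
None of these functions depends on $N$.

\textbf{3. Phase Noise.} Write $\phi_N(h\omega)=|\phi_N(h\omega)|e^{2\pi i\alpha_0}$. Let $\zeta_k^0\in[-\frac12,\frac12)$ be congruent to $h\omega\cdot\xi_k-\alpha_0$ modulo one. Then
\[
\lambda D_N(\omega)=\E[1-\cos2\pi\zeta_k^0]\ge8\,\E(\zeta_k^0)^2 .
\]
Putting $\zeta_k=\zeta_k^0-\E\zeta_k^0$ and $\alpha=\alpha_0+\E\zeta_k^0$, we obtain
\begin{equation}\label{eq:zeta}
h\omega\cdot\xi_k\equiv\alpha+\zeta_k\pmod 1,\qquad \E\zeta_k=0,\qquad \E\zeta_k^2\le\lambda D_N(\omega).
\end{equation}

\textbf{4. The Error.} For $\vartheta\in[0,1]$, attach to each cell the phase $\Phi_k(x)=\omega\cdot(x-t_kV)-k\alpha+\vartheta$. Define
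\[
g_k(x)=\tilde\psi_Q(x)\,\chi(\Phi_k(x))\,\big(V-\beta(t_k,x)\big),\qquad (t_k,x)\in I\times Q,
\]
and $g_k=0$ outside $[-R,R]^d$. Then $|g_k|\le K$. Its Lipschitz constant is at most $C_\eta(1+|\omega|)$, which is below $L_N$ for large $N$. For every $(k,x)$, the average of $|g_k(x)|^2$ over $\vartheta$ is at most $K^2\eta^2$. We may therefore fix $\vartheta=\vartheta_N$ with $\varepsilon_N\le K\eta$.

\textbf{5. Trapping.} Fix a cell and put $\varphi_k=\Phi_k(Y_k)$, using the phase of this cell for all $k$. By \eqref{eq:zeta},
\[
\varphi_{k+1}-\varphi_k\equiv\lambda\,u\cdot(\beta+g_k-V)+\zeta_k\pmod1,
\]
where $\beta$ and $g_k$ are evaluated along the sampler. If $t_k\in I$ and $\psi_Q(Y_k)\ne0$, then
\begin{equation}\label{eq:rel}
\beta+g_k-V=(1-\chi(\varphi_k))(\beta-V).
\end{equation}
Let $F_k=\psi_Q(Y_k)G(\varphi_k)$, and let $\mathcal F_k$ be the natural filtration. For $t_k\in I$, on the $\mathcal F_k$-measurable event $\{k<k_R\}$, the drift is bounded. Taylor's formula for $(x,\varphi)\mapsto\psi_Q(x)G(\varphi)$, together with \eqref{eq:G}--\eqref{eq:rel}, gives
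\[
\E[F_{k+1}-F_k\mid\mathcal F_k]
=\lambda\,\psi_Q(Y_k)(1-\chi(\varphi_k))\,u\cdot(\beta-V)+O_\eta\big(\delta+\lambda^2+\lambda D_N(\omega)\big).
\]
Sum over these $k$ and take expectations. The left side telescopes and is $O_\eta(1)$. Multiply by $\delta/\lambda=1/|\omega|$, and use the constant sign and the lower bound in \eqref{eq:cell}. This yields
\begin{equation}\label{eq:trap}
\E\Big[\delta\sum_{k<k_R,\ t_k\in I}\psi_Q(Y_k)(1-\chi(\varphi_k))\Big]\le C_\eta\Big(\frac1{|\omega|}+\lambda+D_N(\omega)\Big)\longrightarrow0 .
\end{equation}

\textbf{6. Synthesis.} Put $z_k=\beta(t_k,Y_k)+g_k(Y_k)-b(t_k,Y_k)$, so that $|z_k|\le2K$. If $k<k_R$ and $Y_k\notin\Gamma$, then $\psi_Q(Y_k)=1$ for the cell containing $(t_k,Y_k)$. In that case \eqref{eq:cell} and \eqref{eq:rel} give $|z_k|\le3\eta+K(1-\chi(\varphi_k))$. Sum \eqref{eq:trap} over the finitely many cells, and use \eqref{eq:layer} and the choice of $R$. We obtain
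\[
\limsup_N\E\Big[\delta\sum_{k<N}|z_k|\Big]\le(3+4K)\eta .
\]
Now let $\eta=\eta_N\to0$ sufficiently slowly along $\mathcal S$. Set $g^N=0$ for $N\notin\mathcal S$ and for finitely many initial $N$. The resulting sequence is $L_N$-admissible, and $\delta\sum_k|z_k|\to0$ in probability along $\mathcal S$. Lemma~\ref{lem:stab}(ii) completes the proof.
\end{proof}

\begin{remark}\label{rem:steer}
Step 4 only uses that each $\rho_{t_k}$ is a probability measure. The theorem therefore remains true when the loss is taken under any prescribed probability measures, including grid marginals. The errors are not $S$-continuous, so they lie outside the hypotheses of \cite[Theorem 4.3]{Kri}. They can be chosen with Lipschitz constants $o(N)$, so the failure is not the usual stiffness instability of Euler's method.
\end{remark}

Transport of a diffusing particle by a travelling wave is familiar as stochastic Stokes' drift \cite{JL}, and Step 5 uses an oscillating test function in the manner of \cite{Kus}. Concentrating a sampler on a periodic set is also the idea of the rounding example in \cite{LWCC}. Here the concentration survives nondegenerate noise at every step and changes the weak limit.

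\begin{corollary}[Lattice Noise]\label{cor:lattice}
Suppose that $|\phi_N(\theta_N)|=1$ for some $\theta_N$ with $c\le|\theta_N|\le C$. Then the scheme tolerates $L_N$ if $L_N=O(\sqrt N)$, and is steerable at $L_N$ otherwise.
\end{corollary}

\begin{proof}
The first claim is in Theorem~\ref{thm:conv}. For the second, apply Theorem~\ref{thm:steer} with $\omega_N=\theta_N/h$, along a subsequence on which $L_N/\sqrt N\to\infty$.
\end{proof}

This covers Rademacher noise and the three-point law of \cite{Kri}. It also covers every scheme whose steps $h\xi_k$ lie on a cubic grid with the diffusion scaling of that paper, that is, with mesh comparable to $h$.

\section{Thresholds for finitely supported noise}\label{sec:atoms}

Consider a law with weights $w_i$ at points $x_0,\dots,x_{m-1}$ and characteristic function $\phi$. Put $\Delta(\theta)^2=\sum_{i\ge1}\|\theta\cdot(x_i-x_0)\|^2$. Then
\begin{equation}\label{eq:Delta}
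8\big(\min_iw_i\big)^2\Delta(\theta)^2\le1-|\phi(\theta)|\le2\pi^2\Delta(\theta)^2 .
\end{equation}
Both bounds use $8\|z\|^2\le1-\cos2\pi z\le2\pi^2\|z\|^2$. The first follows from \eqref{eq:sym}, and the second from $|\phi(\theta)|\ge\sum_iw_i\cos(2\pi\theta\cdot(x_i-x_0))$.

Let $s=m-1-d$, and order the points so that $x_0,\dots,x_d$ are affinely independent. Let $P$ have columns $x_1-x_0,\dots,x_d-x_0$. Let $A$ be the $s\times d$ matrix whose rows are the vectors $P^{-1}(x_{d+i}-x_0)$. With $y=P^\top\theta$,
\begin{equation}\label{eq:normal}
\Delta(\theta)^2=\|y\|^2+\|Ay\|^2 .
\end{equation}
For any matrix $A$, if $n\in\Z^d$ is nearest to $y$ and $|y|\ge\sqrt d$, then
\begin{equation}\label{eq:round}
\tfrac12|y|\le|n|\le2|y|,\qquad \|An\|\le(1+|A|)\big(\|y\|^2+\|Ay\|^2\big)^{1/2}.
\end{equation}

\subsection{Fixed increment laws}

\begin{theorem}[Diophantine Threshold]\label{thm:fixed}
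Consider a fixed finitely supported scheme with matrix $A$, where $s\ge1$. Let $\varpi>0$ and $\gamma=(1+\varpi)/(1+2\varpi)$.
\begin{enumerate}
\item If $\|An\|\ge c|n|^{-\varpi}$ for all $n\in\Z^d\setminus\{0\}$, the scheme tolerates every $L_N=O(N^\gamma)$.
\item If $\|An\|\le C|n|^{-\varpi}$ for infinitely many $n\in\Z^d$, the scheme is steerable at $L_N$ whenever $L_N/N^\gamma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. Tolerance.} For $|\omega|\ge C\sqrt N$, the bounds \eqref{eq:Delta}--\eqref{eq:round} give
\[
D_N(\omega)\ge c\,\frac{(h|\omega|)^{-2\varpi}}{h^2|\omega|}=c\Big(\frac{N^\gamma}{|\omega|}\Big)^{1+2\varpi}.
\]
Combine this with Lemma~\ref{lem:low}. If $D_N(\omega)<M$, then $|\omega|<M$, or $c\sqrt N\le|\omega|\le C\sqrt N$, or $|\omega|\ge c_MN^\gamma$. These ranges meet boundedly many octaves below $L_N$, so Theorem~\ref{thm:conv} applies.

\textbf{2. Steerability.} Given an integer $T\ge1$, take a large solution $n$. Choose $N$ so that $h\,|n|^{1+2\varpi}\in[T,2T]$, and put $\omega=P^{-\top}n/h$. By \eqref{eq:Delta} and \eqref{eq:normal},
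\[
D_N(\omega)\le\frac{C|n|^{-2\varpi}}{h|n|}\le\frac CT,\qquad c\sqrt N\le|\omega|\le CTN^\gamma .
\]
For $T=1,2,\dots$, take $n$ so large that the values of $N$ increase and $T^2N^\gamma\le\min\{L_N,N\}$. Then Theorem~\ref{thm:steer} applies.
\end{proof}

\begin{corollary}[Best Fixed Law]\label{cor:fixed}
Let $m\ge d+1$ and $\gamma_0=(m-1)/(m-1+d)$. Some fixed $m$-point scheme tolerates every $L_N=O(N^{\gamma_0})$. Every fixed $m$-point scheme is steerable at $L_N$ whenever $L_N/N^{\gamma_0}\to\infty$.
\end{corollary}

\begin{proof}
Since $\gamma_0$ increases with $m$, it suffices to consider laws with exactly $m$ atoms. If $s=0$, then \eqref{eq:normal} shows that Corollary~\ref{cor:lattice} applies. If $s\ge1$, the choice $\varpi=d/s$ gives $\gamma=\gamma_0$. By fact (F1) of Appendix~\ref{app}, every $A$ satisfies the second hypothesis of Theorem~\ref{thm:fixed}. By (F2), some $A$ satisfies the first. It is realized by the affinely standardized uniform law on $0$, the coordinate vectors, and the rows of $A$.
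\end{proof}

Diophantine bounds on characteristic functions are a standard tool in limit theorems; see Bobkov \cite{Bob}. The least common denominator of Rudelson and Vershynin \cite{RV} plays a role similar to that of our first resonant frequency.

\subsection{A parabolic Dirichlet lemma}

In Theorem~\ref{thm:fixed} we chose the step size after seeing the atoms. When the atoms depend on $N$, we must find a resonance at a given step size. This means solving $\|An\|^2\le C\eta|n|$, with $\eta$ slightly smaller than $h$, by a short nonzero integer vector. The permitted error shrinks with $|n|$, and Dirichlet's theorem gives no lower bound on $|n|$. The region in question is not convex, and a different exponent appears.

For integers $k\ge0$ define
\[
\tau(k)=2^{-\lfloor k/d\rfloor}\Big(1-\frac{k\bmod d}{2d}\Big).
\]
Directly from the definition,
\begin{equation}\label{eq:tau}
\tau(k+d)=\tfrac12\tau(k),\qquad
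\frac{\tau(k)}{2d}\le\tau(k)-\tau(k+1)=\frac{2^{-\lfloor k/d\rfloor}}{2d}\le\frac1{2d}.
\end{equation}
The exponent \eqref{eq:gamma} is $\gamma_*=1-\tau(m-1)=1-\tau(s)/2$.

\begin{lemma}[Parabolic Dirichlet Lemma]\label{lem:dir}
For $d\ge1$ and $s\ge0$ there is $C=C(d,s)$ with the following property. For every real $s\times d$ matrix $A$ and every $\eta\in(0,1]$, some $n\in\Z^d\setminus\{0\}$ satisfies
\[
\|An\|^2\le C\eta|n|,\qquad |n|\le C\eta^{\tau(s)-1}.
\]
\end{lemma}

\begin{proof}
Put $T=K\eta^{\tau(s)}$, where $K\ge1$ will be chosen last. All other constants in the proof depend only on $d$ and $s$.

\textbf{1. A Reduced Basis.} The lattice
\[
\Lambda=\Big\{\Big(\frac{\eta n}T,\ \frac{An-p}{\sqrt T}\Big):n\in\Z^d,\ p\in\Z^s\Big\}\subset\R^d\oplus\R^s
\]
has covolume $\eta^dT^{-d-s/2}$. Write its vectors as $v=v'+v''$ according to this splitting. By (F3), it has a basis with $|v_1|\le\dots\le|v_{d+s}|$ and
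\begin{equation}\label{eq:basis}
\prod_j|v_j|\le C_1\,\eta^dT^{-d-s/2},\qquad C_1\ge1 .
\end{equation}
Hadamard's inequality then gives, for every $k$,
\begin{equation}\label{eq:orth}
|v_1\wedge\dots\wedge v_k|\ge C_1^{-1}|v_1|\cdots|v_k| .
\end{equation}
Let $i\ge0$ be the number of basis vectors of length at most one, and let $C_2=2^{s+2}C_1$. Suppose that $|v_j''|^2\le C_2|v_j'|$ for some $j\le i$. The corresponding $n$ is then nonzero, with $\|An\|^2\le C_2\eta|n|$ and $\eta|n|\le T$, as required. We may therefore assume that there is no such $j$, so that
\begin{equation}\label{eq:flat}
|v_j'|\le|v_j|^2/C_2\le|v_j|/C_2\qquad(j\le i),
\end{equation}
and seek a contradiction.

\textbf{2. The Number of Short Vectors.} Suppose that $i>s$, and expand $v_1\wedge\dots\wedge v_{s+1}$ using $v_j=v_j'+v_j''$. The term with all factors in $\R^s$ vanishes. By \eqref{eq:flat}, each other term has norm at most $C_2^{-1}|v_1|\cdots|v_{s+1}|$. This contradicts \eqref{eq:orth}. Hence $i\le s$.

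\textbf{3. Integrality.} Put $\Pi_k=T^{k/2}|v_1|\cdots|v_k|$ and $\Pi_0=1$. Fix $1\le k\le i$, and let $\ell\le\min\{k,d\}$ be the rank of $v_1',\dots,v_k'$. Let $W$ be the component of $v_1\wedge\dots\wedge v_k$ with exactly $\ell$ factors in $\R^d$.

The projection of $\Z v_1+\dots+\Z v_k$ to $(\eta/T)\Z^d$ has free image of rank $\ell$. This group thus has a basis made of $\ell$ vectors with independent projections and $k-\ell$ vectors in the kernel. The kernel lies in $\{0\}\oplus T^{-1/2}\Z^s$. The change of basis alters the wedge product only by a sign, and a nonzero integer multivector has norm at least one. Therefore
\[
|W|\ge(\eta/T)^\ell\,T^{-(k-\ell)/2}=\eta^\ell\,T^{-(k+\ell)/2}.
\]
Expanding in the original basis and using $|v_j'|\le|v_j|^2$ gives
\[
|W|\le2^k\prod_{j\le k}|v_j|\prod_{k-\ell<j\le k}|v_j|=2^k\,T^{-(k+\ell)/2}\,\frac{\Pi_k^2}{\Pi_{k-\ell}} .
\]
Consequently,
\begin{equation}\label{eq:rec}
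\Pi_k^2\ge2^{-k}\eta^\ell\,\Pi_{k-\ell}.
\end{equation}

\textbf{4. Solving the Recursion.} Let $f(k)=d(1-\tau(k))\ge0$. We claim that $\Pi_k\ge c\,\eta^{f(k)}$ for $k\le i$. This is clear for $k=0$, and follows at once from \eqref{eq:rec} when $\ell=0$. When $\ell\ge1$, induction gives $\Pi_k^2\ge c\,\eta^{\ell+f(k-\ell)}$.

By \eqref{eq:tau}, the increments of $f$ lie in $[0,\frac12]$, so $\ell+f(k-\ell)$ increases with $\ell$. At $\ell=\min\{k,d\}$ it equals $2f(k)$. Indeed, $f(k)=k/2$ for $k\le d$, and $d+f(k-d)=2f(k)$ for $k\ge d$. Since $\eta\le1$, the claim follows.

\textbf{5. Synthesis.} The vectors $v_j$ with $j>i$ are longer than one. Thus \eqref{eq:basis} gives
\[
C_1\eta^dT^{-d-s/2}\ge T^{-i/2}\,\Pi_i\ge c\,T^{-i/2}\eta^{d-d\tau(i)} .
\]
With $E=d+(s-i)/2\ge1$, this reads $T^E\le C\eta^{d\tau(i)}$. Summing \eqref{eq:tau} over $i\le k<s$ gives $\tau(i)-\tau(s)\ge(s-i)\tau(s)/(2d)$, that is, $d\tau(i)\ge E\tau(s)$. Hence $K^E\le C$, which is false for $K=K(d,s)$ sufficiently large.
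\end{proof}

\subsection{Optimal increment laws}

\begin{theorem}[Optimal $m$-Point Threshold]\label{thm:main}
Let $m\ge d+1$, write $m-1=qd+r$ with $0\le r<d$, and let $\gamma_*=1-2^{-q}(1-\frac r{2d})$.
\begin{enumerate}
\item If $\sup_NL_N/N^{\gamma_*}=\infty$, then every $m$-point scheme is steerable at $L_N$.
\item There is an $m$-point scheme, depending only on $m$ and $d$, that tolerates every $L_N=O(N^{\gamma_*})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. Every Scheme Resonates.} Pass to a subsequence on which $L_N/N^{\gamma_*}\to\infty$ and $\mu_N$ converges weakly. The fourth moments are bounded, so the limit has identity covariance. Its support therefore contains $d+1$ affinely independent points, and each is a limit of atoms of $\mu_N$. Use these atoms to form $P=P_N$. Then $P_N$ and $P_N^{-1}$ are bounded for large $N$. Form $A=A_N$ from the remaining atoms, repeating one if there are fewer than $m$.

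Choose $T_N\to\infty$ with $T_NN^{\gamma_*}=o(\min\{L_N,N\})$. Apply Lemma~\ref{lem:dir} with $\eta=h/T_N$, and put $\omega_N=P_N^{-\top}n/h$. By \eqref{eq:normal} and the upper bound in \eqref{eq:Delta},
\[
D_N(\omega_N)\le\frac{C\|A_Nn\|^2}{h|n|}\le\frac C{T_N},\qquad
c\sqrt N\le|\omega_N|\le CT_Nh^{\tau(s)-2}=CT_NN^{\gamma_*}.
\]
Theorem~\ref{thm:steer} proves the first assertion.

\textbf{2. Construction.} Define the scales
\[
H_j=h^{-1+2^{-j}}\quad(j\ge-1),\qquad \epsilon=H_{q-1}/H_q=h^{2^{-q}},\qquad H_*=\epsilon^{-r/d}H_{q-1}.
\]
They satisfy $H_{-1}=h$, $H_0=1$, $hH_j^2=H_{j-1}$ and $H_*/h=N^{\gamma_*}$. Take the $1+qd$ points
\[
0\qquad\text{and}\qquad \mathbf e_i/H_j\quad(1\le i\le d,\ 0\le j\le q-1),
\]
where the $\mathbf e_i$ are the coordinate vectors. If $r>0$, use (F2) to fix an $r\times(d-r)$ matrix $B$ with $\|Bn''\|\ge c_0|n''|^{-(d-r)/r}$ for all nonzero $n''\in\Z^{d-r}$. Form the $r\times d$ matrix $B_\epsilon=(\epsilon I_r\mid B)$, and add the $r$ rows of $B_\epsilon/H_{q-1}$ to the list.

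Let $Z$ be uniform on this list of $m$ points, with covariance $\Sigma$. Let $\mu_N$ be the law of $\Sigma^{-1/2}(Z-\E Z)$. The points are bounded and include $0,\mathbf e_1,\dots,\mathbf e_d$, so $cI\preceq\Sigma\preceq CI$. Hence $(\mu_N)$ is a noise scheme. Put $y=h\Sigma^{-1/2}\omega$, whose length is comparable to $h|\omega|$. Applying \eqref{eq:Delta} to $Z$ with $x_0=0$ gives
\begin{equation}\label{eq:Dy}
D_N(\omega)\ge c\,\frac{\Delta(y)^2}{h|y|}.
\end{equation}

\textbf{3. Damping by the First $qd$ Nonzero Points.} Let $0\le j\le q-1$ and $0<|y|\le H_j/2$. The points $\mathbf e_i/H_j$ give $\Delta(y)\ge|y|/H_j$. By \eqref{eq:Dy},
\begin{equation}\label{eq:level}
D_N(\omega)\ge c\,\frac{|y|}{hH_j^2}=c\,\frac{|y|}{H_{j-1}} .
\end{equation}

\textbf{4. Damping by the Last $r$ Points.} Suppose that $r>0$ and $\sqrt d\,H_{q-1}\le|y|\le c_1H_*$, where $c_1>0$ is small. Let $n=(n',n'')\in\Z^r\times\Z^{d-r}$ be nearest to $y/H_{q-1}$. Then $0<|n|\le2c_1\epsilon^{-r/d}$. We claim that $\|B_\epsilon n\|\ge\epsilon|n|$.

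If $n''=0$, then $B_\epsilon n=\epsilon n'$ has length $\epsilon|n|\le\frac12$, and the claim holds. If $n''\ne0$, then
\[
\|B_\epsilon n\|\ge c_0|n|^{-(d-r)/r}-\epsilon|n|\ge\epsilon|n|,
\]
because $2\epsilon|n|^{d/r}\le2(2c_1)^{d/r}\le c_0$. This proves the claim.

We also have $\Delta(y)^2\ge\|y/H_{q-1}\|^2+\|B_\epsilon y/H_{q-1}\|^2$. By \eqref{eq:round}, $\Delta(y)\ge c\,\epsilon|y|/H_{q-1}=c|y|/H_q$. Thus \eqref{eq:level} holds with $j=q$ in this range.

\textbf{5. Counting Octaves.} Let $L_N=O(N^{\gamma_*})$, and suppose that $1\le|\omega|\le2L_N$ and $D_N(\omega)<M$. Then $cH_{-1}\le|y|\le CH_*$.

If $|y|\le H_{q-1}/2$, take the least $j\ge0$ with $|y|\le H_j/2$. By minimality and \eqref{eq:level}, $cH_{j-1}\le|y|\le CMH_{j-1}$. If $|y|>H_{q-1}/2$, then $|y|\le C(1+M)H_{q-1}$ or $|y|\ge cH_*$. This follows from Step 4 when $r>0$, and from $H_*=H_{q-1}$ when $r=0$.

In every case, $|y|$ is comparable to one of $H_{-1},H_0,\dots,H_{q-1},H_*$, with constants independent of $N$. Hence $\sup_N\nu_N(M,L_N)<\infty$, and Theorem~\ref{thm:conv} proves the second assertion.
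\end{proof}

The relation $hH_j^2=H_{j-1}$ explains the powers of two. Each group of $d$ atoms is placed at the smallest distance that still supplies enough damping where the preceding group begins to resonate. This halves the gap $1-\gamma_*$. Lemma~\ref{lem:dir} shows that no other arrangement does better.

\section{Conclusion and Outlook}\label{sec:end}

In this paper, we determined how much regularity a learned score needs when a sampler uses finitely many noise values. In particular:

\begin{itemize}
\item \textbf{Range of Universality.} The limit is the same for all noise schemes and all admissible errors exactly when $L_N=O(N^{1/2})$.
\item \textbf{Optimal Design.} With $m$ atoms, the range extends to $N^{\gamma_0}$ for fixed laws and to $N^{\gamma_*}$ for laws depending on the step size. Neither exponent can be improved.
\end{itemize}

The results concern worst-case bounded errors, constant diffusion coefficients, and fixed dimension. They do not assert that training produces resonant errors. Several questions remain:

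\begin{enumerate}
\item \textbf{Prescribed Loss Rates:} If $\varepsilon_N\le N^{-a}$ is imposed, how does the optimal exponent depend on $a$?
\item \textbf{State-Dependent Diffusion:} Resonant frequencies then vary in space. We do not know whether this variation raises the thresholds.
\item \textbf{Borderline Damping:} For general noise, Theorems~\ref{thm:conv} and~\ref{thm:steer} leave open the case in which $D_N$ stays bounded below but is of order one in unboundedly many octaves.
\end{enumerate}

\appendix
\section{Mathematical preliminaries}\label{app}

\subsection{Diophantine approximation and lattices}

We use three classical facts. Let $d,s\ge1$.
\begin{itemize}
\item[(F1)] For every real $s\times d$ matrix $A$, infinitely many $n\in\Z^d$ satisfy $\|An\|\le C(d,s)|n|^{-d/s}$. This is Dirichlet's theorem for linear forms \cite[Chapter II]{Sch}.
\item[(F2)] There are a real $s\times d$ matrix $A$ and $c>0$ with $\|An\|\ge c|n|^{-d/s}$ for all nonzero $n\in\Z^d$. Such matrices are called badly approximable \cite[Chapter II]{Sch}.
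\item[(F3)] Every full-rank lattice in $\R^k$ has a basis for which the product of the lengths is at most $2^{k(k-1)/4}$ times the covolume \cite[Section 1]{LLL}.
\end{itemize}

\subsection{Stability of the Euler recursion}

\begin{lemma}[Tightness and Stability]\label{lem:stab}
Fix a noise scheme and a regular drift $b$. Let $Y_0\sim\rho_0$ be independent of the noise, and let
\[
Y_{k+1}=Y_k+\delta\big(b(t_k,Y_k)+z_k\big)+h\xi_k
\]
for some random vectors $z_k$.
\begin{enumerate}
\item[(i)] For each $K$, $\Prob(\max_k|Y_k|>R)\to0$ as $R\to\infty$, uniformly in $N$ and in all choices with $|z_k|\le K$.
\item[(ii)] If $\delta\sum_{k<N}|z_k|\to0$ in probability along a sequence of values of $N$, then along that sequence the interpolated process converges in law in $C([0,1];\R^d)$ to the diffusion with drift $b$ and initial law $\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W^N$ interpolate the sums $h\sum_{j<k}\xi_j$ linearly.

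\textbf{1. Tightness.} Linear growth of $b$ and Gr\"onwall's inequality give
\[
\max_k|Y_k|\le C\big(1+K+|Y_0|+\sup_t|W_t^N|\big).
\]
By Doob's inequality, $\E\sup_t|W_t^N|^2\le4d$. This proves (i).

\textbf{2. Convergence.} The fourth-moment bound implies Lindeberg's condition, so $W^N$ converges in law to Brownian motion by the invariance principle for triangular arrays \cite[Chapter 7]{EK}. Let $X^N$ solve
\[
X^N_t=Y_0+\int_0^tb(t',X^N_{t'})\,dt'+W_t^N .
\]
The solution depends continuously on $(Y_0,W^N)$, so $X^N$ converges in law to the stated diffusion. At the times $t_k$, it satisfies the recursion of the lemma with some residuals $\bar z_k$. Tightness of $X^N$ and continuity of $b$ give $\max_k|\bar z_k|\to0$ in probability. By Gr\"onwall's inequality,
\[
\max_k|Y_k-X^N_{t_k}|\le C\delta\sum_{k<N}\big(|z_k|+|\bar z_k|\big)\longrightarrow0
\]
in probability. This proves (ii).
\end{proof}

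\end{document}
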